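# Recovering the shape of object manifolds from soft-margin classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape of object manifolds governs their linear separability, and mean-field theory computes the latter from the former. Here we study the inverse problem: which properties of a manifold are fixed by the optimal loss of a soft-margin classifier, as a function of load and regularization? We show that the mean-field theory is a blurred Radon transform of one function of two variables attached to the manifold. The max-margin capacity is a single projection of this function, and regularization turns the direction of projection. Two convex manifolds therefore have the same loss exactly when their functions coincide, and any open window of parameters with non-zero weights suffices to decide this. The loss determines the dimension and volume of every convex manifold. It identifies an ellipsoid among all centered manifolds and distinguishes generic point clouds up to rotation. In dimension at most three, it carries exactly the information in certain curvature measures. Some distinct manifolds, even real-analytic ones, remain indistinguishable. Max-margin classification reveals strictly less: there are tetrahedra with equal capacity at every margin and arbitrarily different volumes.

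## I. Introduction

**Shape and separability.** The responses of a neural population to one object, seen under many conditions, trace out an object manifold. Much is known about how the shape of such manifolds limits their linear classification. We ask the reverse question. Suppose we are told only how well a soft-margin classifier performs at various loads and strengths of regularization. What do we learn about the shape, and which shapes can never be told apart?

**Previous works on manifold classification.** Gardner's theory of points [1] was extended to spheres [2] and general manifolds [3], and later to correlated manifolds [4] and regression [5]. Cohen and Sompolinsky [6] introduced the manifold-slack classifier, which has one slack variable per manifold, and derived its mean-field theory. They found that spheres of an effective radius and dimension approximate its performance on general manifolds. These works pass from geometry to performance. To our knowledge, none determines how much of the geometry can be recovered.

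**Previous works on inverse problems.** Our question is modeled on Kac's question about drums [7]. Polytopes can be recovered from their moments [8] and, in three dimensions, from their covariograms [9]. Those data depend on directions, which random manifold axes average away. Closer in spirit is the identification of a normal distribution from the law of its largest coordinate [10]. We borrow the uniqueness argument of limited-angle tomography [11], the Prony-type idea behind [8], and a Liouville-type argument used for iterated integrals in [12].

**The role of regularization.** Max-margin theory assigns to a manifold a function of one variable, the capacity at a given margin. The theory of [6] adds a second variable. We show that it carries new geometric information, and we identify that information exactly.

## II. Results

### A. Soft classification as tomography

A *shape* is a compact convex set $K\subset\mathbb R^D$ with the origin in its interior. Its support function is $g_K(v)=\max_{S\in K}S\cdot v$, and its polar is $K^\circ=\{g_K\le1\}$. A non-convex manifold is represented by its convex hull. Rotations include reflections.

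As in [6], we take $P$ manifolds $\{\boldsymbol u_0^\mu+\sum_lS_l\boldsymbol u_l^\mu:S\in K\}$ in $\mathbb R^N$. The axes have independent $\mathcal N(0,1/N)$ entries, and the labels $y^\mu=\pm1$ are random. Let $h^\mu_{\min}$ be the minimum of $y^\mu\boldsymbol w\cdot\boldsymbol x$ over manifold $\mu$. The optimal manifold-slack loss is

$$L_N=\min_{\boldsymbol w}\ \frac1N|\boldsymbol w|^2+\frac cN\sum_{\mu=1}^P(1-h^\mu_{\min})_+^2 .$$

**Mean-field theory.** For independent standard Gaussians $t_0\in\mathbb R$ and $t\in\mathbb R^D$, put

$$f_K(\kappa,\beta)=\mathbb E\min_v\left\{|v-t|^2+\beta\,(\kappa+t_0+g_K(v))_+^2\right\}.\tag{1}$$

The inverse max-margin capacity at margin $\kappa$ is $f_K(\kappa,1)$ [3]. The next statement is the mean-field equation of [6]. A routine proof is included for completeness (Appendix 1).

**Proposition 1.** *As $N\to\infty$ with $P/N\to\alpha>0$ and $K,c$ fixed, $L_N$ converges in probability to*

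$$L_K(\alpha,c)=\inf_{q>0}\sup_{k>0}\ q\left[1+\frac{\alpha f_K(\kappa,\beta)-1}{k}\right],\qquad \kappa=\frac1{\sqrt q},\quad\beta=\frac{ck}{1+ck}.\tag{2}$$

We call $L_K$ the *learning surface* of $K$. Two shapes are *equivalent* if their learning surfaces coincide. Zero weights give the loss $c\alpha$, so the informative region is $L_K<c\alpha$.

**The profile of a manifold.** Let $\Pi_{xK}$ be the nearest-point projection onto the dilate $xK$. For $x,a\ge0$ define

$$A_x(t)=g_K(t-\Pi_{xK}t),\qquad T_K(x,a)=\mathbb P\big(A_x(t)>a\big).$$

We call $T_K$ the *profile* of $K$. In mean-field terms, $x$ is the weight of the anchor point, and $A_x$ is the normalized gap between the central and minimal fields. Write $H$ for the Gaussian tail function and $\alpha_0^{-1}(\kappa)=\mathbb E(\kappa+t_0)_+^2$ for Gardner's inverse capacity.

**Theorem 1.** *For every shape, every real $\kappa$ and every $\beta>0$,*

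$$f_K(\kappa,\beta)=\beta\,\alpha_0^{-1}(\kappa)+2\int_0^\infty\!\!\int_0^\infty T_K(x,a)\,H\!\left(\frac x\beta-a-\kappa\right)\mathrm dx\,\mathrm da.\tag{3}$$

*For two shapes $K,K'$, possibly of different dimensions, the following are equivalent:*

*(a) $L_K=L_{K'}$ on some non-empty open set where $L_K<c\alpha$;*

*(b) $L_K=L_{K'}$ everywhere;*

*(c) $T_K=T_{K'}$;*

*(d) for every $\gamma>0$, the shapes $\gamma K$ and $\gamma K'$ have the same max-margin capacity at all margins $\kappa\ge0$.*

The proof is in Appendices 2 and 3. The $\kappa$-derivative of the integral in (3) is a projection of $T_K$ along the lines $x/\beta-a=\text{const}$, blurred by a Gaussian. Max-margin classification sees the single direction $\beta=1$, whereas soft classification sweeps an interval of directions. By (d), regularizing a fixed data set reveals as much as rescaling its manifolds would.

**Geometric content.** The profile satisfies (Appendix 2)

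$$2\iint T_K=D,\qquad T_K(x,0)=\mathbb P(t\notin xK),\qquad T_{K^\circ}(x,a)=T_K(a,x).\tag{4}$$

The second identity can be written as

$$1-T_K(x,0)=(2\pi)^{-D/2}x^D\int_Ke^{-x^2|p|^2/2}\,\mathrm dp.$$

Uniqueness of the Laplace transform now gives the following.

**Corollary 1.** *The learning surface determines $D$, the volume of $K$, and the volume of its intersection with every ball centered at the origin. It also determines the learning surface of $K^\circ$, and hence the same quantities for $K^\circ$.*

### B. Spheres and ellipsoids

For a centered ellipsoid with semi-axes $R_1,\dots,R_D$, the profile is explicit:

$$T_K(x,a)=\mathbb P\left(\sum_l\frac{t_l^2}{(xR_l+a/R_l)^2}>1\right).\tag{5}$$

With (3), this gives its whole mean-field theory. For a sphere of radius $R$ it reduces to $\mathbb P(|t|>Rx+a/R)$.

**Theorem 2.** *A shape equivalent to a centered ball is that ball. A shape with centroid at the origin that is equivalent to a centered ellipsoid is a rotation of that ellipsoid.*

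The proof is in Appendix 4. The competing shape need not be smooth or symmetric. In particular, no sphere reproduces the loss of a non-spherical shape exactly on any open part of the informative region.

### C. Point-cloud manifolds

The shape of a point cloud is a polytope. For each non-empty proper face $F$, let $d_F$ be the distance from the origin to the affine hull of $F$. Call the polytope *generic* if all these faces are simplices and the numbers $d_F$ are distinct. Let $\mathcal V$ be the linear span of the functions $x\mapsto e^{xa}\partial_aT_K(x,a)$, for $a>0$.

**Theorem 3.** *Let $D\ge2$. Almost every cloud of $M$ points that surrounds the origin has a generic convex hull. For a generic polytope $K$:*

*(a) The dimension of $\mathcal V$ is the number of non-empty proper faces.*

*(b) A unique linear operator on $\mathcal V$ sends $e^{xa}\partial_aT_K(\cdot,a)$ to $e^{xa}\partial_xT_K(\cdot,a)$ for every $a$. Its eigenvalues are the numbers $d_F^2$.*

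*(c) An equivalent polytope that is generic, or that has no more faces than $K$, is a rotation of $K$.*

The proof (Appendix 5) reconstructs the polytope from the eigenfunctions of this operator.

**Effective parameters.** For $D\ge2$, no finite list of continuous rotation-invariant descriptors determines the learning surface. Indeed, near a generic polytope with $M$ vertices, the rotation classes form a manifold of dimension $MD-D(D-1)/2$. By Theorem 3 the descriptors would map it injectively and continuously into a fixed $\mathbb R^n$, which is impossible for large $M$.

### D. General manifolds

A shape carries support measures $\Theta_0,\dots,\Theta_{D-1}$ on pairs $(p,u)$, where $p$ is a boundary point and $u$ is an outer unit normal at $p$ [13]. For a smooth boundary, $\Theta_j$ is surface area weighted by the normalized elementary symmetric function of degree $D-1-j$ of the principal curvatures. Let $\nu_j$ be the image of $\Theta_j$ under

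$$(p,u)\mapsto(r,d)=(|p|,\ p\cdot u).$$

Thus $\nu_j$ records curvature according to the distances of the point and of its tangent plane from the center.

**Theorem 4.** *Shapes with the same $\nu_0,\dots,\nu_{D-1}$ are equivalent. For $D\le3$ the converse also holds.*

The proof is in Appendix 6. For $D\le3$, the learning surface therefore also determines the surface area.

**Indistinguishable manifolds.** The measures $\nu_j$ do not record where on the boundary a feature lies, and this produces equivalent shapes. There are also examples that involve no cutting and pasting (Appendix 7).

**Proposition 2.** *In every dimension $D\ge2$ there is a continuum of equivalent, pairwise non-congruent, centrally symmetric shapes. In dimension $16$ there are two equivalent, non-congruent, centrally symmetric shapes with real-analytic boundaries of positive curvature.*

### E. Comparison with max-margin classification

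The single projection available to a max-margin classifier loses even the volume (Appendix 8).

**Theorem 5.** *For every $R>1$ there are two tetrahedra with the same max-margin capacity at every margin, and with volumes $4R/3$ and $(1+R)^2/3$. In dimension five there are two polytopes, both with centroid at the origin, with the same capacity at every margin and different volumes.*

By Corollary 1, soft classification distinguishes each of these pairs.

## III. Discussion

**The geometry relevant to classification.** The profile is exactly the part of a manifold's geometry that the limiting loss depends on. It is rich enough to identify ellipsoids and generic point clouds. The effective radius and dimension of [3,6] are therefore a compression of a much larger invariant.

**Scope.** Our results concern identical shapes, independent Gaussian axes and the exact limit $N\to\infty$. The inversion uses analytic continuation, and we prove no stability bound. Very different shapes may have numerically close learning surfaces, so the results are consistent with the accuracy of the sphere approximation observed in [6].

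**Future work.** We do not know whether the converse in Theorem 4 holds for $D\ge4$. We also leave open which point clouds are determined among all convex shapes, and how precisely the volume can be estimated at finite $N$.

## Appendix: Detailed derivations

### 1. The mean-field limit

We use the convex Gaussian min–max theorem [14]. Let $G,\tau,\tau'$ have independent standard Gaussian entries, and let $\psi$ be continuous and convex–concave on a product of compact convex sets. Put

$$\Phi=\min_\theta\max_\zeta\{\zeta\cdot G\theta+\psi\},\qquad \phi=\min_\theta\max_\zeta\{|\theta|\,\tau\cdot\zeta+|\zeta|\,\tau'\cdot\theta+\psi\}.$$

The theorem states that $\mathbb P(|\Phi-m|>\epsilon)\le2\,\mathbb P(|\phi-m|\ge\epsilon)$ for all $m$ and $\epsilon>0$.

With $\theta=\boldsymbol w/\sqrt N$, the objective is $|\theta|^2+\frac cN\sum_\mu\ell(G^\mu\theta)$. Here the $G^\mu$ are independent standard Gaussian $(D+1)\times N$ matrices, and

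$$\ell(z_0,z)=(1+z_0+g_K(z))_+^2=\max_{\zeta\in\operatorname{cone}(\{1\}\times K)}\{2\zeta\cdot(z_0,z)+2\zeta_0-\zeta_0^2\}.$$

Comparison with $\theta=0$ lets us assume $|\theta|^2\le c\alpha+1$. The maximizing $\zeta$ grows at most linearly in $(z_0,z)$. Hence the restriction $|\zeta|\le B\sqrt N$ on the full dual vector, for a large constant $B$, is inactive with probability tending to one, both here and below.

In the auxiliary problem, the best $\theta$ of norm $\rho$ is antiparallel to $\tau'$. Write $-|\zeta||\tau'|=\min_{|e|\le|\tau'|}\zeta\cdot e$ and exchange minimum and maximum. The auxiliary value becomes $\min_\rho\{\rho^2+\mathcal M_N(\rho)\}$, where

$$\mathcal M_N(\rho)=\min_{|e|\le|\tau'|}\frac cN\sum_\mu\ell\big(\rho(\tau^\mu+e^\mu)\big).$$

Before the exchange, $\mathcal M_N$ is a maximum of affine functions of $\rho$ with bounded slopes. It is therefore convex and uniformly Lipschitz, with probability tending to one.

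For one Gaussian vector $\tau\in\mathbb R^{D+1}$, define

$$\mathcal M(\rho)=c\alpha\inf\{\mathbb E\,\ell(\rho(\tau+e(\tau))):\mathbb E|e|^2\le1/\alpha\}.$$

The choice $e=0$ is strictly feasible, so Lagrange duality applies. Take the multiplier $\alpha\rho^2/k$ and minimize over $e_0$ explicitly. For $\rho>0$ this gives

$$\mathcal M(\rho)=\sup_{k>0}\frac{\rho^2}k\left[\alpha f_K\Big(\frac1\rho,\frac{ck}{1+ck}\Big)-1\right].$$

Weak duality for $\mathcal M_N$ and the law of large numbers give $\mathcal M_N\ge\mathcal M-o(1)$ in probability. Substituting $e^\mu=(1-\epsilon)e(\tau^\mu)$ for a nearly optimal function $e$ gives the reverse bound. By the Lipschitz bound, the convergence is uniform on bounded intervals. This proves (2), with $q=\rho^2$, and shows that $\mathcal M$ is convex. ∎

For $\alpha<1/(D+2)$, the choice $\tau+e=(-1,0)$ is feasible and gives $\mathcal M(\rho)\le c\alpha(1-\rho)_+^2$. Thus $L_K<c\alpha$ for all such $\alpha$.

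### 2. Properties of the profile

**Projection formula.** Put

$$Z(x,t)=\min_v\{|v-t|^2+2xg_K(v)\}=|t|^2-\operatorname{dist}(t,xK)^2 .$$

The minimizer is $v=t-\Pi_{xK}t$. Hence $Z$ is concave in $x$ and $\partial_xZ=2A_x(t)$. The function $x\mapsto A_x(t)$ is continuous, non-increasing, and zero exactly when $t\in xK$.

Insert $\beta u_+^2=\max_{x\ge0}(2xu-x^2/\beta)$ into (1) and exchange minimum and maximum. The objective is convex–concave and coercive in each variable. The minimum in (1) becomes

$$\max_{x\ge0}\{2x(\kappa+t_0)-x^2/\beta+Z(x,t)\}=2\int_0^\infty(\kappa+t_0+A_x(t)-x/\beta)_+\,\mathrm dx.$$

Now apply $(u+A)_+=u_++\int_0^\infty\mathbf 1\{A>a\}\mathbf 1\{u+a>0\}\,\mathrm da$ and take expectations. This is (3).

Let $K$ lie between the centered balls of radii $r_-$ and $r_+$. Then $A_x(t)>a$ forces $|t|>\max(r_-x,a/r_+)$. So $T_K$ has Gaussian tails, and by (3), $f_K$ is real-analytic on $\mathbb R\times(0,\infty)$.

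**The identities (4).** The first follows from $2\int_0^\infty A_x\,\mathrm dx=|t|^2$. The second holds because $g_K(v)>0$ for $v\ne0$.

For the third, let $x,a>0$. The normal-cone characterization of projection gives

$$A_x(t)=a\iff t=xp+ap^*\ \text{ for some }p\in K,\ p^*\in K^\circ\text{ with }p\cdot p^*=1.\tag{6}$$

The right side is symmetric under exchanging $(K,x)$ with $(K^\circ,a)$. Write $A^\circ$ for the function attached to $K^\circ$. If $A_x(t)>a$, then $A_{x'}(t)=a$ for some $x'>x$, and so $A^\circ_a(t)=x'>x$. The converse follows by symmetry. The formula below extends the identity to the axes by continuity.

**Steiner formula.** The support measures are additive and locally determined. They satisfy [13, §4.2]

$$\int_{\mathbb R^D\setminus K}\varphi=\sum_{j=0}^{D-1}\binom{D-1}j\int_0^\infty\lambda^{D-1-j}\int\varphi(p+\lambda u)\,\mathrm d\Theta_j\,\mathrm d\lambda$$

for measurable $\varphi\ge0$, and $\Theta_j$ scales with degree $j$ under dilation. At $t=xp+\lambda u$ we have $A_x(t)=\lambda d$. Applying the formula to $xK$ yields

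$$T_K(x,a)=(2\pi)^{-D/2}\sum_j\binom{D-1}jx^j\int\mathrm d\nu_j\int_{a/d}^\infty\lambda^{D-1-j}e^{-(x^2r^2+2x\lambda d+\lambda^2)/2}\,\mathrm d\lambda.\tag{7}$$

At $x=0$ this holds by polar coordinates. In particular, $T_K$ is smooth on the closed quadrant.

### 3. Inverting the learning surface

In Theorem 1, (c) implies (b) by (2) and (3). The last remark of Appendix 1 shows that (b) implies (a). We now prove that (a) implies (c).

**The saddle point.** Fix $(\alpha,c)$ with $L_K<c\alpha=\mathcal M(0)$. The strictly convex function $\rho^2+\mathcal M(\rho)$ has a unique minimizer $\rho_*>0$.

Moreover, $\mathcal M(\rho_*)>0$. Indeed, $\sqrt{\mathcal M}$ is Lipschitz because $\sqrt\ell$ is. If $\mathcal M(\rho_*)$ were zero, the derivative of $\rho^2+\mathcal M$ at $\rho_*$ would be $2\rho_*\ne0$.

The function $(\alpha f_K-1)/k$ tends to $-\infty$ as $k\to0$ and to $0$ as $k\to\infty$, locally uniformly in the other variables. Its positive supremum is therefore attained. As a Lagrange dual, it is concave in $1/k$. It is also analytic and non-constant, so the maximizer is unique. The same holds at nearby parameters.

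Apply Danskin's envelope theorem first to the maximum and then to the minimum. It shows that the optimizers $q,k$ are continuous and that $L_K$ is continuously differentiable. The derivatives of $L_K$ are obtained by differentiating (2) at fixed $q,k$.

**Recovering $f_K$.** Stationarity in $k$ and $q$ gives

$$1=\alpha\big(f-\beta(1-\beta)\partial_\beta f\big),\qquad 1-k=\alpha\big(f-\tfrac12\kappa\,\partial_\kappa f\big).\tag{8}$$

Using the first equation, we find $c\,\partial_cL=L-q$. We also have $\partial_\alpha L=qf/k$. Hence

$$q=L-c\,\partial_cL,\qquad \frac qk=\alpha\,\partial_\alpha L-c\,\partial_cL,\qquad f=\frac kq\,\partial_\alpha L .$$

On the open set in (a), the two shapes thus have the same $\kappa$, $\beta$ and $f$.

The map $(\alpha,c)\mapsto(\kappa,\beta)$ is continuous. It is injective because (8) recovers $\alpha$ and $k$, and then $c=\beta/((1-\beta)k)$. By invariance of domain its image is open. By analyticity, $f_K=f_{K'}$ everywhere.

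**Recovering $T_K$.** Put $\Delta=T_K-T_{K'}$. Differentiate the difference of the two equations (3) in $\kappa$, take the Fourier transform in $\kappa$, and divide by the Gaussian factor. This gives

$$\iint\Delta(x,a)\,e^{i\omega(x/\beta-a)}\,\mathrm dx\,\mathrm da=0\qquad(\omega\in\mathbb R,\ \beta>0).$$

The Fourier transform of $\Delta$ is entire because of the Gaussian tails, and it vanishes on an open subset of $\mathbb R^2$. So $\Delta=0$ almost everywhere, and everywhere by continuity.

**Rescaling.** Since $T_{\gamma K}(x,a)=T_K(\gamma x,a/\gamma)$, equation (3) gives

$$f_{\gamma K}(\kappa,1)=\alpha_0^{-1}(\kappa)+2\iint T_K(x,a)\,H(x/\gamma-\gamma a-\kappa)\,\mathrm dx\,\mathrm da.$$

Thus (c) implies (d). Analyticity in $\kappa$ and the same Fourier argument show that (d) implies (c). ∎

### 4. Ellipsoids

For an ellipsoid, the pairs in (6) are $p_l=R_l\theta_l$ and $p_l^*=\theta_l/R_l$, with $|\theta|=1$. So $A_x(t)=a$ exactly when the sum in (5) equals one. That sum decreases in $a$, which proves (5).

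A shape equivalent to a ball has the same volume inside every centered ball, by Corollary 1. It therefore equals that ball.

For ellipsoids we use the Blaschke–Santaló inequality with its equality case [15]. Among convex bodies of a given dimension with centroid at the origin, $\operatorname{vol}(K)\operatorname{vol}(K^\circ)$ is maximized exactly by ellipsoids. Corollary 1 determines the dimension and both factors. The competing shape is therefore a centered ellipsoid.

Finally, $T_K(0,\cdot)$ gives the law of $g_K(t)^2=\sum_lR_l^2t_l^2$. Its Laplace transform $\prod_l(1+2sR_l^2)^{-1/2}$ determines the semi-axes with their multiplicities. ∎

### 5. Point clouds

**Genericity.** Almost every cloud is in general position, so its proper faces are simplices. For distinct index sets $I,J$ of size at most $D$, the difference $d_I^2-d_J^2$ is a rational function of the points. We may assume there is an index $i\in I\setminus J$. Moving point $i$ to the origin sends $d_I$ to zero and leaves $d_J$ fixed. So the difference is not identically zero, and it vanishes only on a null set.

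**Face expansion.** Let $K$ be any polytope that is a shape. For a proper face $F$ of dimension $j$, put

$$W_F(x)=(2\pi)^{-j/2}x^j\int_Fe^{-x^2|p|^2/2}\,\mathrm dp .$$

The dual face $F^*=\{p^*\in K^\circ:p\cdot p^*=1\text{ for all }p\in F\}$ has dimension $D-1-j$, and $d_{F^*}=1/d_F$.

By (6), up to null sets, the complement of $xK$ is partitioned into the regions $t=xp+ap^*$ with $p\in F$, $p^*\in F^*$ and $a>0$. On such a region,

$$\mathrm dt=x^ja^{D-1-j}d_F^{-1}\,\mathrm dp\,\mathrm dp^*\,\mathrm da,\qquad |t|^2=x^2|p|^2+2xa+a^2|p^*|^2 .$$

This gives the first identity below. Polarity gives the second.

$$\begin{aligned}-\sqrt{2\pi}\,e^{xa}\partial_aT_K&=\sum_Fd_F^{-1}\,W_F(x)\,W_{F^*}(a),\\ -\sqrt{2\pi}\,e^{xa}\partial_xT_K&=\sum_Fd_F\,W_F(x)\,W_{F^*}(a).\end{aligned}\tag{9}$$

**Linear independence.** Let $c_F$ be the point of the affine hull of $F$ nearest the origin. For a facet $E$ of $F$, let $b(E,F)$ be the signed distance from $c_F$ to the affine hull of $E$, positive when $c_F$ is on the inner side. Then $b(E,F)^2=d_E^2-d_F^2$. The divergence theorem on $F$, applied to $(p-c_F)e^{-x^2|p|^2/2}$, gives

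$$W_F'+x\,d_F^2\,W_F=\frac1{\sqrt{2\pi}}\sum_Eb(E,F)\,W_E .\tag{10}$$

Assume the $d_F$ are distinct. We claim that the $W_F$ are linearly independent over the rational functions of $x$.

First note that, for constants $\theta\ne0$ and $C$, the equation $\lambda'+\theta x\lambda=C$ has no non-zero rational solution. A pole of $\lambda$ would give an uncancelled pole of $\lambda'$. A non-zero polynomial would make the left side non-constant.

Suppose there is a non-trivial relation $\sum_F\lambda_FW_F=0$. Choose one whose largest face dimension $j$ is minimal and which, subject to this, involves the fewest faces of dimension $j$. Normalize $\lambda_G=1$ for one such face $G$.

Apply $\mathrm d/\mathrm dx+xd_G^2$ and use (10). The new relation omits $G$ and contains no new face of dimension $j$ or more. By minimality, all its coefficients vanish. For another face $F$ of dimension $j$, this says $\lambda_F'+x(d_G^2-d_F^2)\lambda_F=0$, so $\lambda_F=0$.

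If $j=0$, the original relation now reads $W_G=0$, which is false. If $j>0$, any facet $E$ of $G$ gives

$$\lambda_E'+x(d_G^2-d_E^2)\lambda_E=-b(E,G)/\sqrt{2\pi}\ne0,$$

which is also impossible. This proves the claim. It applies equally to the $W_{F^*}$.

**Reconstruction.** By (9) and independence, the $W_F$ form a basis of $\mathcal V$, and the operator in (b) is $W_F\mapsto d_F^2W_F$. This proves (a) and (b).

The eigenvalues are simple. Choosing positive eigenfunctions therefore recovers each $W_F$ up to a positive factor, and its order of vanishing at zero is $\dim F$. Expanding the left side of (10) in this basis identifies the facets $E$ of $F$ and the sign of each $b(E,F)$. The eigenvalues give the absolute values.

We thus know the face lattice, the norm $d_v$ of every vertex $v$, and the length $b(v,e)+b(v',e)$ of every edge $e=[v,v']$. Each facet $F$ of $K$ is a simplex, so these data determine $\operatorname{conv}(0,F)$ up to rotation. Adjacent such simplices lie on opposite sides of their common wall. Placing one of them therefore places all the others.

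Finally, let $K'$ be an equivalent polytope with no more faces than $K$. Its expansion (9) has the same rank, so it has equally many faces and both families of functions are independent. Its squared face distances are then the same distinct eigenvalues, and the reconstruction applies to it as well. ∎

### 6. Curvature measures

Equation (7) and Theorem 1 prove the first assertion of Theorem 4.

For the converse, use the coordinates $\xi=r^2/2$ and $\eta=1/(2d^2)$. Put $m_j=\binom{D-1}jd^{\,j-D}\nu_j$, and write $\hat m=\int e^{-x^2\xi-a^2\eta}\,\mathrm dm$. Differentiating (7) gives

$$-(2\pi)^{D/2}e^{xa}\partial_aT_K=\sum_jx^ja^{D-1-j}\hat m_j.\tag{11}$$

The right side is entire, so its even and odd parts in $x$ are separately determined. For $D\le2$ this determines every $m_j$. For $D=3$ it determines $m_1$ and $a^2\hat m_0+x^2\hat m_2$.

Let $D=3$. To obtain a second relation, apply (11) to $K^\circ$. The pair $(p,u)$ corresponds to the pair $(u/d,p/r)$ of $K^\circ$, so polarity exchanges $\xi$ and $\eta$. The measure $\Theta_0$ of $K^\circ$ is spherical measure in the variable $p/r$. By radial projection, it corresponds to $d\,r^{-3}\Theta_2$ on $K$.

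In the original coordinates we therefore have $m_0^\circ=d^2m_2$ and, symmetrically, $m_2^\circ=r^2m_0$. Hence $a^2\widehat{r^2m_0}+x^2\widehat{d^2m_2}$ is also determined.

Let $\delta_j$ be the difference of the measures $m_j$ of two equivalent shapes. Note that $r$ depends only on $\xi$, and $d$ only on $\eta$. Uniqueness of the Laplace transform gives the following identities of compactly supported distributions:

$$\partial_\eta\delta_0+\partial_\xi\delta_2=0,\qquad r^2\partial_\eta\delta_0+d^2\partial_\xi\delta_2=0 .$$

On the region $r>d$, that is $4\xi\eta>1$, they force $\partial_\xi\delta_2=\partial_\eta\delta_0=0$. This region is preserved by increasing either coordinate. Compact support then implies that both measures vanish on it.

Since $r\ge d$ always, both measures are carried by the hyperbola $4\xi\eta=1$, which either coordinate parametrizes. Testing the first identity against functions of $\xi$ alone gives $\delta_2=0$. Testing it against functions of $\eta$ alone gives $\delta_0=0$. ∎

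### 7. Equivalent shapes

Remove from a ball two antipodal pairs of small disjoint caps. Support measures are locally determined and rotation covariant, so the $\nu_j$ do not depend on the angle between the two axes. Varying this angle gives the required continuum.

The second example uses the Clifford systems of Ferus, Karcher and Münzner [16]. On pairs of quaternions, take the map $(y,z)\mapsto(y,-z)$ and the four maps $(y,z)\mapsto(ez,\bar ey)$ for $e=1,\mathrm i,\mathrm j,\mathrm k$. These are anticommuting symmetric involutions $C_0,\dots,C_4$ of $\mathbb R^8$ whose product is $\pm I$. On $\mathbb R^{16}$ put

$$Q_i=C_i\oplus(\pm C_i),\qquad\psi_i(t)=t\cdot Q_it,\qquad K_\pm=\{|t|^4+\epsilon|\psi(t)|^2\le1\}.$$

For small $\epsilon>0$, both are convex with analytic boundaries of positive curvature.

**Equivalence.** For either sign, $\sum_i\lambda_iQ_i$ has eigenvalues $\pm|\lambda|$, each of multiplicity eight. So the joint Laplace transform of $(|t|^2,\psi(t))$ does not depend on the sign.

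For almost every $t$, set $Q=\sum_i\psi_i(t)Q_i/|\psi(t)|$ and split $t=t_++t_-$ into its two eigencomponents. Then $|t_\pm|^2=(|t|^2\pm|\psi(t)|)/2$.

If $\lambda\perp\psi(t)$, then $Q'=\sum_i\lambda_iQ_i$ anticommutes with $Q$. Hence $t_\pm\cdot Q't_\pm=0$, and $2t_+\cdot Q't_-=t\cdot Q't=0$. Thus $\psi$ remains parallel to $\psi(t)$ on the plane spanned by $t_\pm$.

It follows that the gradient of the defining quartic is tangent to this plane, so $\Pi_{xK_\pm}t$ lies in it. For either sign, the planar section is

$$\{(y^2+z^2)^2+\epsilon(y^2-z^2)^2\le1\}.$$

So $A_x(t)$ is the same function of $(|t|,|\psi(t)|)$ for both shapes, and their profiles agree.

**Non-congruence.** A congruence would carry one quartic $|\psi|^2$ to the other. The symmetric tensor of this quartic defines, on symmetric matrices $X$, the quadratic form

$$\tfrac13\sum_i\left[(\operatorname{tr}Q_iX)^2+2\operatorname{tr}(Q_iXQ_iX)\right]\ \ge\ -\tfrac{10}3\operatorname{tr}X^2 .$$

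Equality holds exactly when $X$ anticommutes with every $Q_i$. For $K_-$, the matrix that swaps the two blocks does so. For $K_+$, such an $X$ would anticommute with $Q_0\cdots Q_4=\pm I$ and so would vanish. ∎

### 8. Max-margin classification

For shapes $A,B\subset\mathbb R^n$, define a shape in $\mathbb R^{2n+1}$ by

$$A*B=\operatorname{conv}\big(\{1\}\times A\times\{0\}\ \cup\ \{-1\}\times\{0\}\times B\big).$$

Its slice at height $z$ is $\frac{1+z}2A\times\frac{1-z}2B$. Its volume is therefore $\operatorname{vol}(A)\operatorname{vol}(B)$ times a constant depending on $n$, which is $1/3$ for $n=1$. If $A$ and $B$ are centrally symmetric, its centroid is the origin.

The quantity $f_K(\kappa,1)$ is the mean squared distance from a standard Gaussian vector to the set $\{V:V_0+\min_{S\in K}S\cdot\vec V\ge\kappa\}$. For $A*B$ this set is defined by the two constraints

$$V_0+V_1+\min_{S\in A}S\cdot V_A\ge\kappa,\qquad V_0-V_1+\min_{S\in B}S\cdot V_B\ge\kappa .$$

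They decouple in the orthonormal coordinates $(V_0\pm V_1)/\sqrt2$. Hence

$$f_{A*B}(\kappa,1)=f_{A/\sqrt2}(\kappa/\sqrt2,1)+f_{B/\sqrt2}(\kappa/\sqrt2,1).$$

Suppose $A\cup B$ is convex. Additivity of support measures and (7) give $T_A+T_B=T_{A\cup B}+T_{A\cap B}$, and the same holds after rescaling. By (3), the shapes $A*B$ and $(A\cup B)*(A\cap B)$ have the same capacity at every margin.

The choice $A=[-1,R]$ and $B=[-R,1]$ gives the two tetrahedra.

For the centered pair, let $A$ be the convex hull of $[-1,1]^2$ and the points $(\pm\frac32,0)$. Let $B$ be its rotation by a right angle. Both have area $5$. Their union is a convex octagon of area $6$, and their intersection is the square of area $4$. The two five-dimensional volumes are in the ratio $25:24$. ∎
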